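\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}

\title{Distributed Resilient Control of DC Microgrids Under FDI Attacks With No Growth Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary who injects false data into the secondary control inputs of a DC microgrid need not respect any growth rate, yet the adaptive defenses for this setting assume a polynomial or exponential envelope. This letter removes the envelope for the standard first-order model, with unsaturated inputs and a communication digraph that has a spanning tree rooted at the leader. We give a smooth, fully distributed protocol whose gains are driven by the control effort. Under every locally integrable attack, the regulation error obeys a weighted integral bound that is independent of the attack and of the initial state. The error also converges to zero, faster than any exponential, if each attack signal is at most exponential in the elapsed time plus its own peak accumulated injection. This class contains all polynomial and exponential envelopes, as well as signals that outgrow any given function. A matching limit is proved. For attacks whose $r$th derivative grows at most like the $p$th power of their past peak, a globally defined, locally Lipschitz protocol without attack-free finite escape can keep the error bounded if and only if $p<r+1$.
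\end{abstract}

\begin{IEEEkeywords}
Adaptive control, DC microgrids, false data injection, fundamental limits, resilient control.
\end{IEEEkeywords}

\section{Introduction}

In a DC microgrid, droop control acts locally and leaves errors in voltage and load sharing, which the secondary layer removes by exchanging data between neighboring converters. The digital channels of this layer are exposed to false data injection (FDI). Resilient control seeks to preserve regulation under such attacks without first having to detect them. Its value depends on how little it assumes about the attacker.

Unbounded input attacks with bounded first derivative were treated in \cite{zuo}. Wang, Rajabinezhad, Beg and Zuo \cite{wang} proposed an adaptive protocol for attacks with a polynomial envelope and stated that the regulation error is uniformly ultimately bounded (UUB). Later work states UUB results for exponential envelopes in DC microgrids \cite{zhang}, AC microgrids \cite{ac} and control-affine systems \cite{clf}. The last of these, from 2026, explicitly excludes super-exponential and locally unbounded signals. A different route is funnel or prescribed performance control \cite{irs,br,lts}. It can confine the error under locally bounded perturbations of any growth \cite[Thm.~2, Rem.~4]{lts}, but its feedback is singular on the boundary of a prescribed region and undefined beyond it. This leaves two questions: what can be guaranteed with no restriction on the size of the attack, and which attacks can be rejected without a singularity?

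This letter answers both for the model of \cite{wang}, using the same local information and the same graph assumption. The contributions are:
i) a nonsingular protocol that is well posed for every locally integrable attack and bounds every $L^p$ norm of the error, $1\le p<\infty$, independently of the attack, whereas no locally Lipschitz protocol, with or without a barrier, can keep the error bounded for all such attacks;
ii) convergence to zero at the rate $e^{-t^2/2}$, in place of UUB, for a class of attacks that contains those of \cite{wang,zhang} and has no growth envelope (Assumption~1); and
iii) a necessary and sufficient condition under which a class of attacks, defined by a bound on one derivative in terms of the past peak, can be rejected by a regular protocol (Definition~2).

Several ingredients are borrowed. An exponential of an adaptive state is used as a gain in \cite{zhang}, and is combined with nonlinear damping in \cite{dads}. Feeding the control input into the gain update goes back at least to M{\aa}rtensson \cite{mart}. Weighted sum and maximum Lyapunov functions are standard for positive systems \cite{rantzer}, and the proof of Theorem~2(a) uses an interpolation inequality of Landau--Kolmogorov type. The point exploited here is that an effort-driven gain may increase arbitrarily steeply without finite escape, and that it then keeps pace with the attack.

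\section{Attack-Resilient Controller Design}

There are $N$ converters and one leader. Converter $i$ receives data from converter $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$, and from the leader with pinning gain $g_i\ge0$. Let $d_i=\sum_j a_{ij}$, $\mathcal L=\operatorname{diag}(d_i)-[a_{ij}]$, $\mathcal G=\operatorname{diag}(g_i)$ and $H=\mathcal L+\mathcal G$. Absolute values and inequalities of vectors are taken entrywise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1_N$ is the all-ones vector. For a continuous scalar signal $y$, write $y^*(t)=\max_{0\le s\le t}|y(s)|$.

Let $V_i$, $I_i$ and $R_i^{\rm vir}$ be the voltage, current and virtual impedance of converter $i$, and let $\Theta_i=V_i+R_i^{\rm vir}I_i$. The secondary input $u_i$ is corrupted by an attack $\delta_i$, so that $\dot\Theta_i=u_i+\delta_i$. Each converter measures
\[
\zeta_i=\sum\nolimits_j a_{ij}(\Theta_j-\Theta_i)+g_i(\Theta_{\rm ref}-\Theta_i).
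\]
As in \cite{wang,zhang}, the constant $\Theta_{\rm ref}$ is the reference voltage plus the steady-state droop term. Voltage regulation and load sharing are thereby reduced to regulating $\varepsilon=\Theta-\mathbf 1_N\Theta_{\rm ref}$, which satisfies
\begin{equation}
\dot\varepsilon=u+\delta,\qquad \zeta=-H\varepsilon. \label{model}
\end{equation}
All results below concern \eqref{model}, in normalized units. An \emph{attack} is any locally integrable signal $\delta:[0,\infty)\to\mathbb R^N$, and solutions are locally absolutely continuous. The peak accumulated injection at converter $i$ is
\[
\Delta_i(t)=\max_{0\le s\le t}\Big|\int_0^s\delta_i(\tau)\,d\tau\Big|.
\]

Fix a \emph{gain function} $\Phi(s)=e^s\phi(s)$, where $\phi:[0,\infty)\to[1,\infty)$ is nondecreasing and locally Lipschitz. The default choice is $\Phi=\exp$. The following assumption is needed only for pointwise convergence.

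\textbf{\textit{Assumption} 1:} For some unknown $\kappa\ge1$, all $i$ and almost all $t\ge0$,
\begin{equation}
|\delta_i(t)|\le\Phi\big(\kappa(1+t+\Delta_i(t))\big). \label{ass}
\end{equation}

With $\Phi=\exp$, this holds for every attack with a polynomial or exponential envelope, of any degree or rate. The term $\Delta_i$ allows the attack to grow further in response to its own past. Section~III shows that the resulting class has no envelope.

We propose the protocol
\begin{align}
u_i&=\alpha_i\,\Phi(\xi_i^2+\zeta_i^2)\,\zeta_i, \label{u}\\
\dot\xi_i&=\sqrt{1+u_i^2},\qquad \xi_i(0)\ge0, \label{xi}
\end{align}
with arbitrary constants $\alpha_i>0$. It has one state per converter, needs no knowledge of the graph, and is smooth for $\Phi=\exp$. By \eqref{xi},
\begin{equation}
\xi_i(t)\ge t,\qquad \xi_i(t)\ge\int_0^t|u_i|\,d\tau. \label{clock}
\end{equation}

\textbf{\textit{Assumption} 2:} Every converter can be reached from the leader along a directed path.

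This is the spanning tree condition of \cite{wang}. It has the standard consequence that $H^{-1}$ exists and is entrywise nonnegative. Indeed, suppose $Hx\ge0$ and $\min_i x_i<0$. At a minimizing index, $(Hx)_i=\sum_j a_{ij}(x_i-x_j)+g_ix_i$ is a sum of nonpositive terms. Hence $g_i=0$ and all neighbors of $i$ are minimizers, and following a path back to the leader gives a contradiction. So $Hx\ge0$ implies $x\ge0$, which proves the claim. Put
\[
w=H^{-1}\mathbf 1_N>0,\qquad \bar w=\max_i w_i,\qquad \alpha=\min_i\alpha_i .
\]

\textbf{\textit{Definition} 1:} The error is UUB with ultimate bound $b$ if, for every $a>0$, there is $t_1$ such that $\|\varepsilon(0)\|\le a$ implies $\|\varepsilon(t)\|\le b$ for all $t\ge t_1$.

\textbf{\textit{Theorem} 1:} Let Assumption~2 hold, and apply \eqref{u}, \eqref{xi} to \eqref{model} with any $\varepsilon(0)$.

(a) For every attack, there is a unique solution on $[0,\infty)$, and
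\begin{equation}
|\varepsilon(t)|+\int_0^t|u|\,d\tau\le H^{-1}\Big(|\zeta(0)|+\int_0^t|H\delta|\,d\tau\Big). \label{effort}
\end{equation}

(b) For every attack and every $i$,
\begin{align}
\int_0^\infty e^{t^2/2+\zeta_i^2}\,|\zeta_i|\,dt&\le\frac{\sqrt{\pi/2}}{\alpha_i}, \label{intz}\\
\int_0^\infty e^{t^2/2}\,|\varepsilon_i|\,dt&\le\frac{w_i\sqrt{\pi/2}}{\alpha}. \label{inte}
\end{align}
For each $1\le p<\infty$, the $L^p(0,\infty)$ norm of $\varepsilon$ has a bound that is independent of the attack and of the initial state.

(c) If Assumption~1 also holds, then there are $B$ and $T$, depending only on $\kappa$, $\alpha$, $w$ and an upper bound on $\|\varepsilon(0)\|$, such that $|\varepsilon_i(t)|\le2Bw_i$ for all $t\ge0$ and
\begin{equation}
|\varepsilon_i(t)|\le\frac{2w_i}{\alpha}\,e^{-t^2/2},\qquad t\ge T. \label{rate}
\end{equation}
In particular, $\varepsilon$ is UUB with every ultimate bound $b>0$.

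\textbf{\textit{Proof}:}
(a) The closed loop is locally Lipschitz in $(\varepsilon,\xi)$ and has an additive, locally integrable input. It therefore has a unique maximal solution. We have $\dot\zeta=-H(u+\delta)$, and $u_i$ has the sign of $\zeta_i$. At almost every time with $\zeta_i\ne0$,
\[
\frac{d}{dt}|\zeta_i|\le-(d_i+g_i)|u_i|+\sum\nolimits_j a_{ij}|u_j|+|(H\delta)_i|.
\]
At almost every time with $\zeta_i=0$, the left side vanishes and $u_i=0$, so the same inequality holds. Integration gives
\[
|\zeta(t)|+H\int_0^t|u|\,d\tau\le|\zeta(0)|+\int_0^t|H\delta|\,d\tau .
\]
Multiplying by $H^{-1}\ge0$ and using $|\varepsilon|\le H^{-1}|\zeta|$ proves \eqref{effort} on the interval of existence. Since $0<\dot\xi_i\le1+|u_i|$, both $\varepsilon$ and $\xi$ are bounded on bounded time intervals. The solution is thus global. This argument does not use the sign of $\xi_i(0)$.

(b) By \eqref{u} and \eqref{xi}, $\alpha_ie^{\xi_i^2+\zeta_i^2}|\zeta_i|\le|u_i|\le\dot\xi_i$. Since $\xi_i\ge t$,
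\[
\alpha_i\,e^{t^2/2+\zeta_i^2}|\zeta_i|\le e^{-\xi_i^2/2}\,\dot\xi_i .
\]
The integral of the right side is at most $\int_0^\infty e^{-s^2/2}ds=\sqrt{\pi/2}$, which gives \eqref{intz}. Then \eqref{inte} follows from $|\varepsilon|\le H^{-1}|\zeta|$. The $L^p$ bounds follow in the same way, because $|y|^{p-1}e^{-y^2}$ is bounded on $\mathbb R$.

(c) Take the Lyapunov function
\[
W(t)=\max_i|\varepsilon_i(t)|/w_i ,
\]
which is locally absolutely continuous. Consider a time $t>0$ at which $W>0$, the functions $W$ and $\varepsilon$ are differentiable, and \eqref{model} and \eqref{ass} hold. This covers almost every time with $W>0$. Choose $i$ and $\sigma\in\{\pm1\}$ with $\sigma\varepsilon_i(t)=w_iW(t)$. The nonnegative function $w_iW-\sigma\varepsilon_i$ vanishes at $t$, so $w_i\dot W=\sigma\dot\varepsilon_i$ there. Moreover,
\begin{align*}
-\sigma\zeta_i&=(d_i+g_i)w_iW-\sum\nolimits_j a_{ij}\sigma\varepsilon_j\\
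&\ge(Hw)_i\,W=W .
\end{align*}
Since $\Phi$ is increasing, it follows that
\begin{equation}
w_i\dot W\le-\alpha\,\Phi(\xi_i^2+W^2)\,W+|\delta_i|. \label{dW}
\end{equation}

Next we bound the attack by the local gain state. From $\int_0^s\delta_i=\varepsilon_i(s)-\varepsilon_i(0)-\int_0^su_i$ and \eqref{clock}, we get $\Delta_i\le2\bar wW^*+\xi_i$. Together with $t\le\xi_i$, Assumption~1 gives
\begin{equation}
|\delta_i|\le\Phi\big(2\kappa\xi_i+\kappa(1+2\bar wW^*)\big). \label{key}
\end{equation}

Choose
\[
B\ge\max\{W(0),\ 1/\alpha,\ 2\kappa(1+2\bar w)\}
\]
and put $C=\kappa(1+4\bar wB)$. Then
\[
B^2\ge2\kappa B+4\kappa\bar wB\ge\kappa^2+C .
\]
Suppose that $W$ reaches $2B$, for the first time at $t_2$, and let $t_1<t_2$ be the last earlier time with $W=B$. On $(t_1,t_2)$ we have $W>B$ and $W^*\le2B$. As $2\kappa\xi_i\le\xi_i^2+\kappa^2$, \eqref{key} gives $|\delta_i|\le\Phi(\xi_i^2+B^2)$. By \eqref{dW},
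\[
w_i\dot W\le-(\alpha B-1)\,\Phi(\xi_i^2+B^2)\le0
\]
almost everywhere on $(t_1,t_2)$, a contradiction. Hence $W<2B$ at all times, and \eqref{key} becomes $|\delta_i|\le\Phi(2\kappa\xi_i+C)$.

Now choose $T_0\ge0$ such that, for all $s\ge T_0$,
\[
2\kappa s+C\le s^2/2,\qquad \alpha e^{s^2}\ge2\bar w(s+1).
\]
For $t\ge T_0$ we have $\xi_i\ge t\ge T_0$. Since $\phi$ is nondecreasing,
\[
|\delta_i|\le\Phi(\xi_i^2/2)\le e^{-\xi_i^2/2}\Phi(\xi_i^2)\le e^{-t^2/2}\Phi(\xi_i^2).
\]
Let $Z=e^{t^2/2}W$. Whenever $t\ge T_0$ and $Z>2/\alpha$, \eqref{dW} yields
\[
\dot W\le-\frac{\alpha\,\Phi(\xi_i^2)}{2\bar w}\,W\le-(t+1)W ,
\]
that is, $\dot Z\le-Z$. Therefore
\[
Z(t)\le\max\big\{2/\alpha,\ 2Be^{T_0^2/2-(t-T_0)}\big\},\qquad t\ge T_0 .
\]
This proves \eqref{rate} with $T=T_0+T_0^2/2+\ln(\alpha B)$.
\hfill$\blacksquare$

\textbf{\textit{Remark} 1:} Although the gains are large, \eqref{effort} bounds the cumulative effort linearly in the cumulative attack. Any controller that keeps $\varepsilon$ bounded has $\int_0^t|u_i|\ge\Delta_i(t)-O(1)$. So when each $\delta_i$ has constant sign, \eqref{effort} is optimal for the total effort up to a graph-dependent factor and an additive constant.

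\textbf{\textit{Remark} 2:} Without Assumption~1 the error may have peaks, but they carry little area. By \eqref{inte}, the set of times $t\ge\tau\ge0$ at which $|\varepsilon_i(t)|>b$ has measure at most
\begin{equation}
\frac{w_i\sqrt{\pi/2}}{\alpha b}\,e^{-\tau^2/2}. \label{meas}
\end{equation}
Also, since $e^{\lambda t}\le e^{\lambda^2/2}e^{t^2/2}$, variation of constants shows that the output of any stable, strictly proper linear filter driven by $\varepsilon$ decays exponentially, uniformly over all attacks.

We now determine how far pointwise bounds can be extended. The competing protocols may be centralized and time-varying, and may have any finite order.

\textbf{\textit{Definition} 2:} A protocol
\begin{equation}
\dot z=f(t,z,\varepsilon),\qquad u=h(t,z,\varepsilon),\qquad z\in\mathbb R^m, \label{gen}
\end{equation}
is \emph{regular} if $f$ and $h$ are locally Lipschitz on $[0,\infty)\times\mathbb R^m\times\mathbb R^N$ and the closed loop with $\delta=0$ has no finite escape from any initial time and state.

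The protocol \eqref{u}, \eqref{xi} is regular by the proof of Theorem~1(a).

\textbf{\textit{Definition} 3:} Let $r\ge1$ be an integer and let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing. The class $\mathcal S(r,\omega)$ consists of the $C^r$ attacks for which there is $c\ge1$ with
\[
|\delta_i^{(r)}(t)|\le c\,\omega\big(\delta_i^*(t)\big)\qquad\text{for all $i$ and $t\ge0$}.
\]

Write $\omega_p(D)=(1+D)^p$, $p\ge0$. Then $\mathcal S(1,\omega_0)$ is the class of $C^1$ attacks with bounded derivative. Members of $\mathcal S(1,\omega_p)$ grow at most polynomially if $p<1$, and at most exponentially if $p=1$.

\textbf{\textit{Theorem} 2:} Let Assumption~2 hold. There is a regular protocol that keeps $\varepsilon$ bounded under each attack in $\mathcal S(r,\omega)$ if and only if
\begin{equation}
\liminf_{D\to\infty}\frac{\omega(D)}{D^{r+1}}=0. \label{crit}
\end{equation}
More precisely:

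(a) If \eqref{crit} holds, there is a gain function $\Phi$, depending only on $r$ and $\omega$, for which every attack in $\mathcal S(r,\omega)$ satisfies Assumption~1. The protocol \eqref{u}, \eqref{xi} then achieves \eqref{rate}. The single choice $\Phi=\exp$ serves all classes $\mathcal S(r,\omega_p)$ with $p<r+1$.

(b) If \eqref{crit} fails, then for every regular protocol and every initial state, some $C^\infty$ attack in $\mathcal S(r,\omega)$, acting on one converter only, makes $\varepsilon$ unbounded.

\textbf{\textit{Proof}:}
(a) For $D>0$ define
\[
q(D)=\min\big\{D,\ (D^{r+1}/\omega(D))^{1/r}\big\}.
\]
Let $\delta\in\mathcal S(r,\omega)$ have constant $c$, and put $c'=16r^4c$. We claim that
\begin{equation}
\delta_i^*(1)<D\le\delta_i^*(t)\ \Longrightarrow\ q(D)\le c'\Delta_i(t). \label{interp}
\end{equation}
Let $\tau\in(1,t]$ be the first time at which $|\delta_i|=D$, and let $0<\ell\le1$. Let $\Pi$ be the Taylor polynomial of degree $r$ of $s\mapsto\int_0^s\delta_i$ at $\tau$. On $[\tau-\ell,\tau]$,
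\[
|\Pi|\le\Delta_i(t)+c\,\omega(D)\,\ell^{r+1}.
\]
Markov's inequality \cite{be} states that a polynomial of degree at most $r$ satisfies $\max|\Pi'|\le(2r^2/\ell)\max|\Pi|$ on an interval of length $\ell$. As $|\Pi'(\tau)|=D$,
\[
D\le2r^2\big(\Delta_i(t)/\ell+c\,\omega(D)\,\ell^r\big).
\]
Take $\ell=q(D)/(4r^2cD)\le1$. Then $2r^2c\,\omega(D)\ell^r\le D/2$, so $\Delta_i(t)\ge\ell D/(4r^2)=q(D)/c'$. This proves \eqref{interp}.

By \eqref{crit}, $q$ is unbounded. Choose $D_1<D_2<\cdots$ with $q(D_n)>n$, so that also $D_n>n$. Let $\phi$ be piecewise linear with $\phi(n-1)=D_n$. Given $t$, put $s=c'\Delta_i(t)+\delta_i^*(1)$ and $n=\lfloor s\rfloor+1$. Then $D_n>\delta_i^*(1)$ and $q(D_n)>c'\Delta_i(t)$. Hence \eqref{interp} forces
\[
\delta_i^*(t)<D_n=\phi(\lfloor s\rfloor)\le\Phi(s).
\]
Assumption~1 thus holds with $\kappa=\max\{c',\max_i\delta_i^*(1)\}$.

If $\omega=\omega_p$ with $p<r+1$, then $q(D)\ge2^{-p/r}D^\theta$ for $D\ge1$, where $\theta=\min\{1,(r+1-p)/r\}>0$. Taking $D=\delta_i^*(t)$ in \eqref{interp} gives
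\[
\delta_i^*(t)\le\max\big\{1,\ \delta_i^*(1),\ (2^{p/r}c'\Delta_i(t))^{1/\theta}\big\}.
\]
This is at most $e^{\kappa(1+\Delta_i(t))}$ for sufficiently large $\kappa$.

(b) The attacker will raise its peak amplitude by bursts too short for the controller to react to, and will use that amplitude later to displace the error. Since \eqref{crit} fails and $\omega\ge\omega(0)>0$, there is $\eta>0$ with $\omega(D)\ge\eta D^{r+1}$ for all $D\ge0$. Attack converter~1 only, and write the closed loop for $x=(\varepsilon,z)$ as
\begin{equation}
\dot x=F(t,x)+e_1\delta_1, \label{cl}
\end{equation}
where $e_1$ is the first coordinate vector.

\emph{Short bursts.} For a compact set $K$ of pairs $(t,x)$ and $A\ge1$, let
\[
K'=\{(t+s,x+y):(t,x)\in K,\ s\in[0,1],\ \|y\|\le A+1\}
\]
and $M=1+\max_{K'}\|F\|$. Suppose $(t_0,x(t_0))\in K$ and $|\int_{t_0}^t\delta_1|\le A$ throughout an interval that starts at $t_0$ and has length at most $1/M$. Then the solution exists on that interval, $(t,x(t))\in K'$, and
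\begin{equation}
\Big\|x(t)-x(t_0)-e_1\int_{t_0}^t\delta_1\,d\tau\Big\|<1. \label{burst}
\end{equation}
Indeed, as long as the solution is in $K'$, the left side is at most $(M-1)/M$. Hence $\|x(t)-x(t_0)\|<A+1$, and the solution cannot leave $K'$.

\emph{Pulses.} Fix a nonnegative $\chi\in C^\infty(\mathbb R)$ supported in $[0,1]$ with $\max|\chi'|=1$. Let $\bar\chi=\max\chi\in(0,1]$ and $b_r=\max|\chi^{(r+1)}|$. For $D>0$ and $A\ge1$, a $(D,A)$-pulse starting at $t_0$ is
\[
\delta_1(t)=D\,\chi'\big(D(t-t_0)/A\big).
\]
It lasts for time $A/D$, has peak $D$, and satisfies $|\delta_1^{(r)}|\le b_rD^{r+1}$. Its running integral stays in $[0,A]$, reaches $A\bar\chi$, and returns to zero.

\emph{Construction.} Let $K_1=\{(0,x(0))\}$. Given $K_n$, choose $A_n\ge1$ with
\[
A_n\bar\chi\ge n+1+\max\nolimits_{K_n}|\varepsilon_1|,
\]
and form $K_n'$ and $M_n$ from $K_n$ and $A_n$ as above. Let $K_{n+1}$ be the image of $K_n'$ under the attack-free flow over one unit of time. It is compact, by regularity and continuous dependence on initial data. None of these objects depends on the pulse amplitudes. We may therefore choose, afterwards, numbers $D_n\ge(A_n+1)M_n$ with $D_{n+1}/D_n\in\{2,4,8,\dots\}$.

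Stage $n$ of the attack starts at time $t_n$, with $t_1=0$. It consists of a $(D_n,A_n)$-pulse, followed immediately by pulses with parameters
\[
(2D_n,1),\ (4D_n,1),\ \dots,\ (D_{n+1},1),
\]
and then by one unit of time with $\delta_1=0$. The pulses of this stage last less than $(A_n+1)/D_n\le1/M_n$ in total, and their running integral stays in $[0,A_n]$. If $(t_n,x(t_n))\in K_n$, then \eqref{burst} shows that $\varepsilon_1\ge n$ at some time during the first pulse. The pulses end in $K_n'$, so $(t_{n+1},x(t_{n+1}))\in K_{n+1}$. By induction, $\varepsilon_1$ is unbounded.

Since $t_{n+1}\ge t_n+1$, the attack is defined and smooth on $[0,\infty)$. Every pulse except the very first has a peak at most twice the largest earlier peak. During these pulses,
\[
|\delta_1^{(r)}|\le b_r(2\delta_1^*)^{r+1}\le2^{r+1}b_r\eta^{-1}\,\omega(\delta_1^*).
\]
During the first pulse, $\delta_1^{(r)}$ is bounded and $\omega\ge\omega(0)>0$. Hence $\delta\in\mathcal S(r,\omega)$.
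\hfill$\blacksquare$

\section{Validation and Results}

The results are now compared with earlier designs. The comparisons are analytical, and no simulation or hardware experiment is reported.

\emph{Case 1: attacks beyond every envelope.} Let $G$ be any continuous function on $[0,\infty)$, and put
\[
v(t)=\int_t^\infty\frac{e^{-s}\,ds}{\sqrt{1+G^*(s)}},\qquad \delta_i=v^{-2}.
\]
Then $0<v\le(1+G^*)^{-1/2}$ and $|\dot v|\le1$. Consequently $\delta_i>|G|$ and $|\dot\delta_i|\le2\delta_i^{3/2}$, so this attack belongs to $\mathcal S(1,\omega_{3/2})$. By Theorem~2(a), the fixed protocol $u_i=\alpha_ie^{\xi_i^2+\zeta_i^2}\zeta_i$ with \eqref{xi} achieves \eqref{rate} against it, whatever $G$ is. The same holds for $\delta_i=\exp(e^t)$, which lies outside the classes of \cite{wang,zhang,clf}.

For concrete numbers, take four converters on the directed ring $1\to2\to3\to4\to1$ with unit weights. Pin only converter~1, with $g_1=1$, and set $\alpha_i=1.5$. Then $w=(4,5,6,7)^T$. Under the attacks just described, and under the quadratic attacks simulated in \cite{wang}, eventually $\|\varepsilon(t)\|\le9.4\,e^{-t^2/2}$. Under every attack, \eqref{meas} shows that each $|\varepsilon_i|$ exceeds $10^{-2}$ for a total time of less than $2.2\times10^{-3}$ after $t=5$.

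\emph{Case 2: intermittent attacks and error-driven gains.} The state $\xi_i$ grows even when there is no attack. Some growth of this kind is necessary, already for a linear envelope.

\textbf{\textit{Proposition} 1:} Let \eqref{gen} be time-invariant and locally Lipschitz everywhere. Suppose that, from a given initial state, every smooth attack of compact support produces a bounded solution $(\varepsilon,z)$ on $[0,\infty)$. Then some smooth attack with $\|\delta(t)\|\le t$ makes $\varepsilon$ unbounded.

\textbf{\textit{Proof}:} Suppose that $n-1$ pulses have been placed. Without further attack, $x$ stays in a compact set $K$. Choose $A\ge1$ with $A\bar\chi\ge n+1+\max_K|\varepsilon_1|$. The constant $M$ leading to \eqref{burst} is now independent of the starting time. Apply an $(AM,A)$-pulse after the previous pulses, at a time $t_0\ge AM+n$. It satisfies $|\delta_1(t)|\le t$, lasts for time $1/M$, and brings $\varepsilon_1$ to at least $n$ by \eqref{burst}. Repeat for all $n$.
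\hfill$\blacksquare$

For one converter with $g_1=1$ and polynomial order $\gamma=1$, the protocol of \cite{wang} reads
\begin{gather*}
u=(k+\dot k)\zeta,\qquad \tilde k=k-\hat k,\\
\dot k=\alpha(\zeta^2-\upsilon\tilde k),\qquad \dot{\hat k}=\rho\tilde k,
\end{gather*}
with $\alpha,\upsilon,\rho>0$. Take $\alpha\upsilon\le1$ and $k(0)=\hat k(0)=1$. Since $\dot{\tilde k}=\alpha\zeta^2-(\alpha\upsilon+\rho)\tilde k$, we have $\tilde k\ge0$ and $\hat k\ge1$. Thus
\[
k+\dot k=\hat k+(1-\alpha\upsilon)\tilde k+\alpha\zeta^2\ge1 .
\]
So $\zeta$ stays bounded under a bounded attack. Once the attack stops, $\zeta$ and $\tilde k$ decay exponentially and $\hat k$ converges. Proposition~1 applies, and Theorem~1 of \cite{wang}, in the version cited here, therefore does not hold for all attacks within its stated envelope. Theorem~1(c) above covers that entire class, including intermittent attacks.

\emph{Case 3: integrable attacks and barrier feedback.} Funnel laws are not regular, which is why they can give pointwise bounds for all locally bounded attacks despite Theorem~2(b). This advantage does not extend to the attacks of Theorem~1(a) and (b).

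\textbf{\textit{Proposition} 2:} Let $f$ and $h$ in \eqref{gen} be locally Lipschitz on a relatively open set that contains the initial point. Then there is an attack on one converter under which either the solution ceases to exist in finite time or $\varepsilon$ is unbounded.

\textbf{\textit{Proof}:} Suppose that every attack on converter~1 gives a global solution of \eqref{cl}. From any point reached so far, and for any $A>0$, inject $\delta_1=1+2\|F(t,x)\|$ until the injected integral equals $A$. This takes at most time $A$, provided the solution persists. If it ended earlier, the signal generated so far, extended by zero, would be a locally integrable attack without a global solution. So the integral reaches $A$. Since $\dot\varepsilon_1\ge\delta_1/2$ during the injection, $\varepsilon_1$ rises by at least $A/2$. Alternating such injections with pauses of unit length, and choosing $A$ large each time, gives a locally integrable attack with unbounded $\varepsilon_1$.
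\hfill$\blacksquare$

In particular, a locally Lipschitz funnel law whose domain confines $\varepsilon$ to a bounded set loses its solution under some integrable attack, while \eqref{u}, \eqref{xi} remains well posed and satisfies \eqref{inte}. Proposition~2 also shows that the range $p<\infty$ in Theorem~1(b) cannot be extended to $p=\infty$.

\section{Conclusion}
For the first-order secondary control model on a leader-rooted digraph, an effort-driven gain gives attack-independent integral error bounds under every locally integrable FDI attack. Under Assumption~1, which imposes no growth envelope, it gives convergence to zero faster than any exponential. Condition \eqref{crit} identifies exactly which classes $\mathcal S(r,\omega)$ a regular protocol can withstand. The analysis inherits the steady-state reduction behind \eqref{model}, assumes exact measurements and unsaturated continuous-time inputs, and uses gains that grow without bound. The effects of noise, sampling and saturation remain to be studied.

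\end{document}
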